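# A POLYNOMIAL ALGORITHM FOR LINEAR COMPLEMENTARITY PROBLEMS WITH A THREEFOLD P-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix $M$ is a P-matrix if no nonzero $x$ satisfies $x_i(Mx)_i\le 0$ for all $i$. We call it a *threefold* P-matrix if this remains true when each $x_i$ is a vector in $R^3$ and the product is the inner product. We give a polynomial algorithm which, for arbitrary rational $M$ and $q$, either solves the linear complementarity problem or proves that $M$ is not a threefold P-matrix. We also process the problem for sufficient matrices that have the weak ($P_0$) form of the threefold property, a class containing all positive semidefinite matrices. Threefold P-matrices are coNP-hard to recognize, and some of them cannot be made positive semidefinite by diagonal scaling. The main step is a theorem of Helly type: the optimized handicap of a sufficient matrix is determined, up to polynomial bounds, by its Newton matrices taken three at a time. The problem for ordinary P-matrices remains open.

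Key Words: linear complementarity problem, P-matrix, sufficient matrix, handicap, polynomial algorithm.

---

The data of a linear complementarity problem are an $n\times n$ matrix $M$ and a vector $q\in R^n$. A solution is a vector $x$ with

$$\text{LCP}\qquad x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0 .$$

The general problem is NP-complete. For positive semidefinite $M$ the last condition can be written as a convex inequality, and Adler, McLean and Provan [1] used this to process LCP in polynomial time, that is, to find a solution or show that there is none. Convex quadratic programming was also treated in [13].

It has long been asked whether a sign condition can replace convexity. The matrix $M$ is a P-matrix if $x_i(Mx)_i\le0$ for all $i$ forces $x=0$. These are the matrices for which LCP has exactly one solution for every $q$; see [5]. Megiddo [16] considered the problem of finding, for arbitrary $M$, either a solution or a proof that $M$ is not a P-matrix. No polynomial algorithm for it is known.

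The best general bounds involve the *handicap* $\kappa(M)$ of Kojima, Megiddo, Noma and Yoshise [12]. This is the least $\kappa\ge 0$ such that, for every $x$,

$$(1)\qquad (1+4\kappa)\sum_i \max\{x_i(Mx)_i,0\}+\sum_i\min\{x_i(Mx)_i,0\}\ \ge\ 0 .$$

By a theorem of Väliaho [19], the handicap is finite exactly for the *sufficient* matrices, which include the P-matrices and the positive semidefinite ones. The running time in [12] is polynomial in the input length and in $\kappa(M)$. E.-Nagy and Végh [7] replaced $\kappa(M)$ by the optimized handicap $\kappa^*(M)$, the infimum of $\kappa(TM)$ over positive diagonal $T$. Ma, Végh and Vladu [15] reduced the dependence on either quantity to a square root. For P-matrices, however, $\kappa^*$ can be exponential in the input length.

In this paper we show that a sign condition does suffice if it is imposed on three vectors at once. For an $n\times r$ matrix $X$ with rows $X_i$, put

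$$p_i(X)=\langle X_i,(MX)_i\rangle ,\qquad i=1,\dots,n .$$

Thus $p_i(X)$ is the sum of $x_i(Mx)_i$ over the columns $x$ of $X$. A nonzero $X$ with $p_i(X)\le 0$ for all $i$ is a *reversal*. It is *strict* if $p_i(X)<0$ for every nonzero row. We call $M$ an *$r$-fold P-matrix* if it has no reversal with $r$ columns, and an *$r$-fold $P_0$-matrix* if it has no strict one.

For $r=1$ these are the usual classes. For $r=2$ and $r=4$, the $P_0$ property says that $M+D$ is invertible for every complex, respectively quaternion, diagonal matrix $D$ whose diagonal entries have positive real part. At the other end, $M$ is an $r$-fold P-matrix for all $r$ if and only if $TM$ is positive definite for some positive diagonal $T$ [3], [14]. By the rank bound of [4], [17], this already follows from any one $r\ge\sqrt{2n+2}$. Convexity therefore accounts for polynomial solvability when $r$ is of order $\sqrt n$, while the open problem is $r=1$. We obtain it for $r=3$.

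From now on a reversal has at most three columns. For the algorithm we clear denominators and take $M$ and $q$ to be integral. Put

$$\alpha=1+\max_{i,j}\{|m_{ij}|,|q_i|\},\qquad \delta=\frac1{2(n+1)!\,\alpha^n},\qquad \Gamma=\frac{n\alpha}{\delta}.$$

For a positive diagonal matrix $D$, with diagonal entries $D_i$, the *Newton matrix* is

$$H(D)=D^{1/2}(M+D)^{-1}D^{1/2}.$$

If $M+D$ is singular, any nonzero vector in its kernel is a strict reversal. If $H_{kk}(D)\notin[0,1]$, then column $k$ of $(M+D)^{-1}$ is a strict reversal, because its $k$th product equals $H_{kk}(1-H_{kk})/D_k$. Every procedure below stops with this one-column reversal when it meets such a $D$. We may therefore assume that $H(D)$ exists and has its diagonal in $[0,1]$.

An *arc* is a triple $(j,i,D)$ with $j\ne i$. It leads from $j$ to $i$, and its *gain* is $|H_{ij}(D)|$. The square of a gain is rational for rational data, so gains can be compared exactly. A *cycle* of length $\ell\ge2$ is a sequence of arcs $(j_r,j_{r+1},D^r)$, $r=1,\dots,\ell$, with $j_1,\dots,j_\ell$ distinct and $j_{\ell+1}=j_1$. Its gain is the product of the gains of its arcs. Different arcs may carry unrelated matrices. The cycle is *three-colored* if its arcs fall into at most three classes, such that the arcs of a class carry the same matrix and have no endpoint in common.

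The algorithm uses the constants

$$C=(13n)^5,\qquad K=2nC,\qquad \theta=\frac1{16K^2},\qquad U=\frac{4\alpha}{\delta}.$$

For each ordered pair $j\neq i$ it keeps a number $g_{ji}$, initially zero. When $g_{ji}>0$ it also keeps an arc from $j$ to $i$ whose squared gain is at least $g_{ji}$.

*Step 1.* If the product of the numbers $g_{ji}/C^2$ exceeds one around some directed cycle, obtain a reversal from the stored arcs by Lemmas 3 and 2 below, and stop. Otherwise let $t_i$ be the largest such product along a path ending at $i$, the empty path having product one. Then

$$(2)\qquad t_i\ge1,\qquad g_{ji}\,t_j\le C^2t_i .$$

*Step 2.* For $\mu>0$ and $x\in(0,U)^n$ define

$$F_i=(Mx+q)_i-\mu t_i\Big(\frac1{x_i}-\frac1{U-x_i}\Big),\qquad D_i=\mu t_i\Big(\frac1{x_i^2}+\frac1{(U-x_i)^2}\Big).$$

Start from $x_i=U/2$ and $\mu=n\alpha U^2/\theta$. While $\mu\max_i t_i>\delta^2/2$, test whether

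$$(3)\qquad H_{ij}(D)^2\,t_j\le 4C^2t_i\qquad\text{for all } i\ne j .$$

- If (3) holds, replace $x$ by $x-(M+D)^{-1}F$, suitably rounded, and replace $\mu$ by $(1-\theta)\mu$.
- If (3) fails for $i,j$ and $|H_{ij}(D)|>\Gamma$, obtain a reversal by Lemma 1(b), and stop.
- If (3) fails for $i,j$ and $|H_{ij}(D)|\le\Gamma$, store the arc $(j,i,D)$. Let $g_{ji}$ be the largest integral power of two not exceeding $H_{ij}(D)^2$, and return to Step 1.

*Step 3.* Convert the final $x$ into a solution or a reversal by one linear program, as described in the proof of Theorem 1.

The idea of learning a scaling from the failures of an interior point method is taken from [7]. What we have to show is that, when no suitable scaling exists, three Newton matrices already prove it. The following lemmas are proved in the appendix. The constructions in Lemmas 2 and 3 are valid for real data, and take polynomial time for rational data.

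**Lemma 1.** (a) Consider a system of linear inequalities in $n$ unknowns whose coefficients and right-hand sides are among $0,\pm1,\pm m_{ij},\pm q_i$. If some point violates no inequality by more than $\delta$, then the system has a solution.

(b) From a rational arc of gain greater than $\Gamma$, a reversal can be computed in polynomial time.

**Lemma 2.** From a three-colored cycle of length $\ell$ and gain greater than $(3n)^\ell$, one can construct a strict reversal.

**Lemma 3.** Let $\beta\ge13n$. From a cycle of length $\ell$ and gain greater than $\beta^{5\ell}$, one can construct either a strict one-column reversal, or a three-colored cycle of some length $\ell'$ and gain greater than $(\beta/3)^{\ell'}$.

**Lemma 4.** Let the $t_i$ be rationals of polynomial size with $1\le t_i\le\Gamma^{2n}$. Then Step 2 can be carried out in polynomial time, with $x$ remaining in $(0,U)^n$. If it runs to completion, the final $x$ and $w=Mx+q$ satisfy, for each $i$, at least one of

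$$\text{(i) } x_i<\delta,\ w_i>0;\qquad \text{(ii) } |w_i|\le\delta;\qquad \text{(iii) } x_i>U/2,\ w_i<0 .$$

**Theorem 1.** For arbitrary rational $M$ and $q$, the algorithm returns in polynomial time either a solution of LCP or a rational reversal with at most three columns. In particular, LCP is solvable in polynomial time when $M$ is a threefold P-matrix.

*Proof.* Step 1 is a longest path computation. If it finds a cycle, the stored arcs have gain greater than $C^\ell$. Lemma 3 with $\beta=13n$, followed by Lemma 2, then gives a reversal.

Every $g_{ji}$ is at most $\Gamma^2$, so $1\le t_i\le\Gamma^{2n}$. When $g_{ji}$ is changed, the failure of (3) shows that its new value exceeds $2C^2t_i/t_j$. This is at least $\Gamma^{-2n}$, and by (2) it is at least twice the old value. Hence there are $O(n^3\log\Gamma)$ returns to Step 1. The nonzero $g_{ji}$ are powers of two between $\Gamma^{-2n}$ and $\Gamma^2$, so the $t_i$ have polynomial size and Lemma 4 applies each time.

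Suppose that Step 2 runs to completion, and let $I$ be the set of indices satisfying (i). If no index satisfies (iii), the final $x$ violates by at most $\delta$ the system

$$z\ge0,\qquad Mz+q\ge0,\qquad z_i\le0\ \ (i\in I),\qquad (Mz+q)_i\le0\ \ (i\notin I).$$

By Lemma 1(a) this system has a solution. We find one by linear programming, and it solves LCP.

Now let $k$ satisfy (iii). For $i\notin I$ we have $w_i\le\delta$, so $(Mx)_i/x_k\le 2\alpha/U\le\delta$. Also $x_k\ge1$. Thus $x/x_k$ violates by at most $\delta$ the system

$$z\ge0,\qquad z_k\ge1,\qquad z_i\le0\ \ (i\in I),\qquad (Mz)_i\le0\ \ (i\notin I).$$

This system too has a solution, and every solution is a one-column reversal. ∎

Positive semidefinite matrices are sufficient, and they are $r$-fold $P_0$-matrices for every $r$. The next statement therefore contains the polynomiality result of [1].

**Corollary.** If $M$ is sufficient and is a threefold $P_0$-matrix, then in polynomial time one can solve LCP or determine that it has no solution.

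*Proof.* For $\varepsilon>0$, a reversal for $M+\varepsilon I$ would be a strict reversal for $M$. So $M+\varepsilon I$ is a threefold P-matrix.

For each index set $B$, consider the vectors $x(\varepsilon)$ and $w(\varepsilon)=(M+\varepsilon I)x(\varepsilon)+q$ determined by $x_i=0$ off $B$ and $w_i=0$ on $B$. By Cramer's rule, their coordinates are quotients of integer polynomials in $\varepsilon$ of degree at most $n$, with coefficients of polynomial size. Choose $\varepsilon_0>0$ of polynomial size below every positive root of every such nonzero polynomial.

Solve the problem with matrix $M+\varepsilon_0I$ by Theorem 1, and let $B$ be the support of the solution. The corresponding $x(\varepsilon)$ solves the perturbed problem for all $0<\varepsilon\le\varepsilon_0$. Compute these rational functions. If they are bounded as $\varepsilon\to0$, their limit solves LCP.

It remains to show that they are bounded whenever LCP has a solution $x^*$. Put $x=x(\varepsilon)$ and $u=x-x^*$. Complementarity of the two solutions gives

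$$u_i(Mu)_i\le-\varepsilon x_iu_i\le\varepsilon (x_i^*)^2/4 .$$

Applying (1) to $u$, we obtain $x_i(x_i-x_i^*)\le(1+4\kappa(M))\|x^*\|^2/4$ for all $i$. ∎

The same lemmas bound the optimized handicap. We use Theorem 1.1 of [15], which in our notation reads as follows. The matrix $M$ is sufficient if and only if the matrices $H(D)$ all exist and are uniformly bounded. In that case, with $\kappa=\kappa(M)$,

$$(4)\qquad \sup_D\|H(D)\|_2^2=1+\frac{\kappa^2}{\kappa+1/4}.$$

**Theorem 2.** Let $M$ be a real sufficient matrix.

(a) If $M$ is a threefold $P_0$-matrix, then $\kappa^*(M)\le n^2(13n)^{10}$.

(b) Suppose that for any three Newton matrices of $M$ there is one positive diagonal similarity which makes all their entries at most $\Lambda$ in absolute value. Then $\kappa^*(M)\le n^2\max\{13n,3\Lambda\}^{10}$.

*Proof.* Put $\beta=13n$ in case (a), and $\beta=\max\{13n,3\Lambda\}$ in case (b). No three-colored cycle of length $\ell$ has gain above $(\beta/3)^\ell$. In case (a) this follows from Lemma 2. In case (b) it holds because the gain of a cycle is unchanged by a common diagonal similarity. A sufficient matrix has no strict one-column reversal. So by Lemma 3, every cycle has gain at most $\beta^{5\ell}$.

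Let $g_{ji}=\sup_D H_{ij}(D)^2$, which is finite. The arcs of a cycle are chosen independently, so the product of the $g_{ji}$ around any cycle is at most $\beta^{10\ell}$. As in Step 1, there are $t_i>0$ with $g_{ji}t_j\le\beta^{10}t_i$.

Let $T=\operatorname{diag}(t)$. The Newton matrices of $M'=T^{-1/2}MT^{1/2}$ are the matrices $T^{-1/2}H(D)T^{1/2}$. Their entries are at most $\beta^5$ in absolute value. The right side of (4) is at least $\kappa$, so $\kappa(M')\le n^2\beta^{10}$. The substitution $x=T^{1/2}y$ in (1) shows that $\kappa(T^{-1}M)=\kappa(M')$. ∎

Conversely, (4) shows that the hypothesis of (b) holds for every $\Lambda>\sqrt{1+\kappa^*(M)}$. So $\kappa^*(M)$ and the best $\Lambda$ are each bounded by a polynomial in $n$ and the other.

We close with four remarks. First, the threefold property is not a disguised form of positive semidefiniteness. The following is proved in the appendix.

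**Proposition.** (a) For every $r$ there is a rational $r$-fold P-matrix $M$ which is not an $(r+1)$-fold P-matrix, and for which $TM$ is not positive semidefinite for any positive diagonal $T$.

(b) It is coNP-hard to decide whether a rational matrix is a threefold P-matrix.

Our algorithm avoids the recognition problem, since it may solve LCP for a matrix outside the class.

Second, the closest earlier result is Rump's inequality between cycle means and the sign-real spectral radius [18]. It was used in [15] to scale each Newton matrix separately. Lemma 2 is a version of that inequality for three matrices, with a cruder constant. The new step is Lemma 3, which passes from three matrices to all of them. Given Theorem 2(a), polynomial solvability of the class in the Corollary also follows from [7]. Theorem 1 needs no promise about $M$.

Third, Theorem 2(a) is false if "threefold" is omitted. For $\tau>0$ let $(Mx)_i=x_i+\tau x_{i+1}$, with indices modulo 3. This is a P-matrix. Applying (1) for $TM$ to $x=(-\tau/2,1,0)$ gives $(1+4\kappa)t_2\ge t_1\tau^2/4$. Multiplying the three cyclic shifts of this inequality gives $1+4\kappa^*(M)\ge\tau^2/4$.

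Finally, we have not settled the cases $r=1$ and $r=2$. Our proof uses the third column only because a cycle of odd length cannot be properly colored with two colors. We do not know whether Theorem 2(a) holds for $r=2$. We have made no attempt to reduce the exponents.

## APPENDIX

**Proof of Lemma 1.** Part (a) is the usual perturbation lemma; compare [9] and [1, Lemma 2]. Suppose that $Az\le b$ has no solution. Then there is an integral $y\ge0$ with $y^TA=0$ and $y^Tb\le-1$, having at most $n+1$ nonzero entries, each at most $n!\,\alpha^n$. If a point violated no inequality by more than $\delta$, multiplication by $y$ would give $0\le-1+\delta(n+1)!\,\alpha^n<0$.

For (b), let the arc be $(j,i,D)$, let $u$ be column $j$ of $(M+D)^{-1}$, and put $v=Mu$. Then $u_kv_k\le0$ for $k\ne j$, and

$$u_jv_j=u_j-D_ju_j^2\le\frac1{4D_j},\qquad |u_iv_i|=\frac{H_{ij}(D)^2}{D_j}.$$

Rescale $u$ so that $\|u\|_\infty=1$. Then $|u_iv_i|\le n\alpha$, so $u_jv_j\le n\alpha/(4\Gamma^2)\le\delta^2$. Hence either $u_jv_j\le0$, or one of $|u_j|,|v_j|$ is at most $\delta$.

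We can therefore choose signs $\sigma_k$ with $\sigma_ku_k\ge-\delta$ and $\sigma_kv_k\le\delta$ for all $k$. For an index $l$ with $|u_l|=1$ we then have $\sigma_lu_l=1$. By (a), the system

$$\sigma_kz_k\ge0,\qquad \sigma_k(Mz)_k\le0\quad(k=1,\dots,n),\qquad \sigma_lz_l\ge1$$

has a solution. Linear programming finds one, and it is a reversal. ∎

**Proof of Lemma 2.** Let $h_r$ be the gain of arc $r$. Put $a_1=1$ and $a_{r+1}=h_ra_r/(3n)$ for $r<\ell$. With indices read modulo $\ell$, the hypothesis gives

$$h_ra_r\ge3n\,a_{r+1}\qquad\text{for all } r .$$

Choose rational $s_r$ with

$$a_r\sqrt{D^r_{j_r}}\ \le\ s_r\ \le\ 2a_r\sqrt{D^r_{j_r}} .$$

Let $D^{(c)}$ be the common matrix of class $c$, and let $e_j$ denote the unit vectors. For a vector $\omega\in R^\ell$, to be chosen, define

$$b^c=\sum_{r\text{ in class }c}\omega_rs_r\,e_{j_r},\qquad x^c=(M+D^{(c)})^{-1}b^c .$$

Let $X$ have the columns $x^c$. The contribution of class $c$ to $p_i(X)$ is

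$$(5)\qquad x^c_i\,b^c_i-D^{(c)}_i(x^c_i)^2 .$$

If arc $r$ lies in class $c$, then $x^c_{j_{r+1}}=\langle\varphi_r,\omega\rangle$ for a vector $\varphi_r$ that does not depend on $\omega$. Its $r$th coordinate shows that

$$\|\varphi_r\|_\infty\ \ge\ \frac{h_ra_r}{\sqrt{D^r_{j_{r+1}}}}\ \ge\ \frac{3n\,a_{r+1}}{\sqrt{D^r_{j_{r+1}}}} .$$

We choose $\omega$ by the argument of Bang's lemma [2]. Let $\psi_r=\varphi_r/\|\varphi_r\|_\infty$ and $\omega=\sum_r\epsilon_r\psi_r$, where $\epsilon_r=\pm1$. If $\epsilon_r\langle\psi_r,\omega\rangle<1/2$, change the sign $\epsilon_r$. This increases $\|\omega\|_2^2$ by

$$4\|\psi_r\|_2^2-4\epsilon_r\langle\psi_r,\omega\rangle>2 .$$

Since $\|\omega\|_2^2\le\ell^3$, after at most $\ell^3$ changes we have

$$|\omega_r|\le\ell,\qquad |\langle\varphi_r,\omega\rangle|\ge\tfrac12\|\varphi_r\|_\infty\qquad\text{for all } r .$$

If $i$ is not on the cycle, every $b^c_i$ is zero. By (5), $p_i(X)\le0$, with equality only when row $i$ of $X$ vanishes.

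Now let $i=j_{r+1}$. Only the class of arc $r+1$ has $b^c_i\neq 0$, and it contributes at most

$$\frac{(\omega_{r+1}s_{r+1})^2}{4D^{r+1}_i}\le\ell^2a_{r+1}^2 .$$

Arc $r$ shares the endpoint $i$ with arc $r+1$, so it lies in another class. That class contributes

$$-D^r_i\langle\varphi_r,\omega\rangle^2\le-\tfrac94n^2a_{r+1}^2 .$$

The remaining class, if there is one, contributes at most zero. Hence $p_i(X)<0$, and $X$ is a strict reversal. ∎

**Proof of Lemma 3.** We first show that if the gain of an arc depends appreciably on $D_k$, then the arc can be rerouted through $k$.

*Claim.* Let $i,j,k$ be distinct, and let $D$ and $D'$ differ only in entry $k$. Then there is a matrix $D''$, agreeing with them off entry $k$, such that

$$|H_{ik}(D'')H_{kj}(D'')|\ \ge\ \tfrac29\,|H_{ij}(D')-H_{ij}(D)| .$$

The entry $D''_k$ may be taken to be $D_k$, or $D'_k$, or a power of two between them.

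By symmetry we may assume that $D'_k=\lambda_1D_k$ with $\lambda_1>1$. Let $H^\lambda$ be the Newton matrix obtained when $D_k$ is multiplied by $\lambda$, and put

$$H=H(D),\qquad h=H_{kk}\in[0,1],\qquad m(\lambda)=1-h+\lambda h .$$

The formula for the inverse of a rank-one update gives

$$H^\lambda_{ij}=H_{ij}-\frac{\lambda-1}{m(\lambda)}H_{ik}H_{kj},\qquad H^\lambda_{ik}H^\lambda_{kj}=\frac{\lambda}{m(\lambda)^2}H_{ik}H_{kj}.$$

So we need a permitted $\lambda$ with $\lambda/m(\lambda)^2\ge\frac29Q$, where $Q=(\lambda_1-1)/m(\lambda_1)$. Note that $hQ\le1$. There are three cases.

- If $h\ge1/2$, then $Q\le2$, and $\lambda=1$ will do.
- If $\lambda_1h\le1-h$, then $m(\lambda_1)\le2$. So $Q\le2\lambda_1/m(\lambda_1)^2$, and $\lambda=\lambda_1$ will do.
- Otherwise $\lambda^*=(1-h)/h$ lies between $1$ and $\lambda_1$. Some permitted $\lambda$ equals $\gamma\lambda^*$ with $1/2\le\gamma\le2$, and then

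$$\frac{\lambda}{m(\lambda)^2}=\frac{\gamma}{(1+\gamma)^2h(1-h)}\ge\frac2{9h}\ge\frac29Q .$$

This proves the claim.

Now put $f(2)=\beta^2$, and $f(\ell)=\beta^{5\ell-12}$ for $\ell\ge3$. Then $\beta^\ell\le f(\ell)\le\beta^{5\ell}$. Call a cycle *heavy* if its gain exceeds $f$ of its length. The given cycle is heavy. We show that any heavy cycle yields either the required three-colored cycle or a shorter heavy cycle. At most $n$ repetitions then prove the lemma.

Let the heavy cycle have length $\ell$ and gain $P$. Divide its arcs into at most three classes, so that the arcs of a class have no endpoint in common. Working on copies of the matrices, we try to make the matrices of each class equal, one entry $k=1,\dots,n$ at a time.

At stage $k$, call an arc *tied* if either of the following holds:

- $k$ is one of its endpoints;
- replacing its $k$th entry by that of some other arc of its class would multiply its current gain by less than $1-1/n$.

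If a class has at most one tied arc, give all its arcs the $k$th entry of that arc, or of any one of its arcs if none is tied. An entry belonging to an endpoint of an arc is never changed. So the gain of each arc stays at least $(1-1/n)^{n-2}\ge1/e$ times its original value.

If all $n$ stages are completed, the resulting cycle is three-colored and has gain greater than $f(\ell)/3^\ell\ge(\beta/3)^\ell$. This always happens when $\ell\le3$, since each class then has only one arc.

Otherwise $\ell\ge4$, and at some stage $k$ one class has two tied arcs. Consider a tied arc from $j$ to $i$ which does not have $k$ as an endpoint. Changing its $k$th entry alters $H_{ij}$ by more than $1/(en)$ times the original gain. By the claim, we can *split* it into an arc from $j$ to $k$ and an arc from $k$ to $i$. The product of their gains is at least $2/(9en)\ge1/\beta$ times the original gain. Every arc that we do not split is given back its original matrix.

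*Case 1: $k$ is not on the cycle.* Split both tied arcs. The resulting closed walk passes through $k$ twice, so it falls into two cycles. Their lengths satisfy $\ell_1+\ell_2=\ell+2$, and the product of their gains is at least $P/\beta^2$. The two tied arcs had no endpoint in common, so $\ell_1,\ell_2\ge3$. Hence both cycles are shorter than $\ell$. If neither were heavy, we would have

$$P\le\beta^2\beta^{5(\ell+2)-24}=f(\ell),$$

a contradiction.

*Case 2: $k$ is on the cycle.* At least one of the two tied arcs does not have $k$ as an endpoint. Split that arc only. We obtain two cycles with $\ell_1+\ell_2=\ell+1$ and $\ell_1,\ell_2\ge2$, so both are shorter than $\ell$. The product of their gains is at least $P/\beta$. Suppose that neither is heavy. If both lengths are at least three, then $P\le\beta^{5\ell-18}$. If one length is two, the other is $\ell-1\ge3$, and

$$P\le\beta\cdot\beta^2\cdot\beta^{5(\ell-1)-12}=\beta^{5\ell-14}.$$

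Either way $P\le f(\ell)$, a contradiction.

Every diagonal entry that occurs is an entry of one of the given matrices, or a power of two between two such entries. So there are polynomially many candidates to try in the claim, and all numbers keep polynomial size. ∎

**Proof of Lemma 4.** Write

$$y_i=U-x_i,\qquad \nu_i=\sqrt{x_i^{-2}+y_i^{-2}},\qquad \rho_i=\frac{F_i}{\mu t_i\nu_i},\qquad \rho=\max_i|\rho_i| .$$

Thus $D_i=\mu t_i\nu_i^2$. We show that $\rho\le4\theta$ at every iterate. At the starting point $F=Mx+q$, so $\rho\le n\alpha U^2/\mu=\theta$.

Suppose that $\rho\le4\theta$ and that (3) holds. Put $\Delta=-(M+D)^{-1}F$. Then

$$\nu_i\Delta_i=-\sum_jH_{ij}(D)\sqrt{t_j/t_i}\;\rho_j .$$

So $\eta=\max_i\nu_i|\Delta_i|$ satisfies $\eta\le K\rho\le1/(4K)$. In particular, $x+\Delta$ lies in $(0,U)^n$. With $\mu$ unchanged, the new residual is exactly

$$-\mu t_i\left(\frac{\Delta_i^2}{x_i^2(x_i+\Delta_i)}-\frac{\Delta_i^2}{y_i^2(y_i-\Delta_i)}\right).$$

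Each of the two nonnegative terms in parentheses is at most $\eta^2$ times the new $\nu_i$. Hence the new $\rho$ is at most $\eta^2\le\theta$. Multiplying $\mu$ by $1-\theta$ changes $F_i$ by at most $\theta\mu t_i\nu_i$. After this change, $\rho\le2\theta/(1-\theta)\le3\theta$.

At any point with $\rho\le1/4$, the identity $w_i=\mu t_i(1/x_i-1/y_i+\rho_i\nu_i)$ gives

$$(6)\qquad |w_i|\le\frac{2\mu t_i}{\min\{x_i,y_i\}},\qquad w_i\ge\frac{\mu t_i}{4x_i}\ \text{ if } x_i\le\frac U4,\qquad w_i\le-\frac{\mu t_i}{4y_i}\ \text{ if } y_i\le\frac U4 .$$

Since $|w_i|\le2n\alpha U$, it follows that $\min\{x_i,y_i\}\ge\min\{U/4,\ \mu/(8n\alpha U)\}$. Throughout Step 2, $|\log\mu|$ is polynomially bounded. So near the new point the derivatives of the $\rho_i$ are bounded by the exponential of a polynomial. Rounding $x$ to polynomially many binary digits therefore keeps $\rho\le4\theta$.

The number of iterations is $O\big(\theta^{-1}\log(n\alpha U^2\Gamma^{2n}/(\theta\delta^2))\big)$, which is polynomial. Each is a rational computation on numbers of polynomial size.

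At completion $\mu t_i\le\delta^2/2$. By (6), condition (i) holds if $x_i<\delta$, condition (iii) holds if $y_i<\delta$, and condition (ii) holds otherwise. ∎

**Proof of the Proposition.** The construction is in the spirit of the maximum cut reductions for P-matrices in [6] and [15]. Hardness of maximizing sums of distances in $R^3$ was shown in [10]. We include the short argument that we need.

For a multigraph $G$, let $s_r(G)$ be the maximum of $\sum_{uv}\|y_u-y_v\|$, summed over the edges, where the $y_u$ lie in the unit ball of $R^r$. For the complete graph $K_m$,

$$\sum_{u<v}\|y_u-y_v\|^2=m\sum_u\|y_u\|^2-\Big\|\sum_uy_u\Big\|^2\le m^2 .$$

By the Cauchy–Schwarz inequality, $s_r(K_m)\le m\binom m2^{1/2}$. This bound is attained exactly by a regular simplex inscribed in the unit sphere and centered at the origin. Such a simplex exists if and only if $r\ge m-1$.

Let $G_0$ and $G_1$ be disjoint multigraphs, with edges oriented arbitrarily, and let $c>0$ be rational. Define a matrix $N$, indexed by their vertices, their edges, and two further indices $o_0,o_1$, as follows:

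$$(NY)_v=Y_{o_a}\quad(v\text{ a vertex of }G_a),\qquad (NY)_e=Y_u-Y_v\quad(e=uv),$$

$$(NY)_{o_1}=\sum_{e\in G_0}Y_e,\qquad (NY)_{o_0}=c\sum_{e\in G_1}Y_e .$$

If $(I+N)Y=0$, then $Y$ is constant on the vertices of each graph. It therefore vanishes on the edges, then at $o_0$ and $o_1$, and then everywhere. So we may put $M=(I-N)(I+N)^{-1}$. For $X=(I+N)Y$,

$$p_i(X)=\|Y_i\|^2-\|(NY)_i\|^2 .$$

If all these numbers are nonpositive and $Y$ has $r$ columns, then

$$\|Y_{o_1}\|\le s_r(G_0)\|Y_{o_0}\|,\qquad \|Y_{o_0}\|\le c\,s_r(G_1)\|Y_{o_1}\| .$$

When $c\,s_r(G_0)s_r(G_1)<1$, this forces $Y=0$.

Conversely, let $c\,s_r(G_0)s_r(G_1)\ge1$. Fix a unit vector $z\in R^r$, and put $Y_{o_0}=z$ and $Y_{o_1}=s_r(G_0)z$. Place the vertices of $G_a$ optimally in the ball of radius $\|Y_{o_a}\|$, and put $Y_e=\|Y_u-Y_v\|z$ for $e=uv$. Then all $p_i(X)\le0$, and $p_{o_0}(X)<0$ if the product exceeds one. We conclude that

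$$M\text{ is an }r\text{-fold P-matrix}\iff c\,s_r(G_0)\,s_r(G_1)<1 .$$

For (a), take $G_0=K_{r+2}$ and $G_1=K_2$, and choose $c$ with

$$2c\,s_r(G_0)<1<2c\,s_{r+1}(G_0).$$

Then $M$ is an $r$-fold P-matrix, and some $X$ with $r+1$ columns has all $p_i(X)\le0$, with one inequality strict. If $TM$ were positive semidefinite, we would have $\sum_it_ip_i(X)\ge0$, which is impossible.

For (b), start with a graph having $m\ge1$ edges. Add one new vertex $v_0$, and a new vertex $v_e$ for each edge $e=uv$. Let $G_0$ be the union, counted with multiplicity, of the complete graphs on the sets $\{v_0,u,v,v_e\}$. Then $s_3(G_0)\le4\sqrt6\,m$, with equality exactly when all these sets can be placed simultaneously as regular tetrahedra inscribed in the unit sphere.

Put $v_0$ at the north pole. The other vertices of these tetrahedra then lie on one circle of latitude, and the ends of each original edge must be $120^\circ$ apart. Such a placement exists if and only if the original graph is 3-colorable.

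Take $G_1=K_4$, so that $s_3(G_1)=4\sqrt6$, and let $c=1/(96m)$. Then $M$ is a threefold P-matrix exactly when the graph is not 3-colorable. That problem is coNP-complete [11]. ∎
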